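# Personalized Federated Learning with Optimal Gradient Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many gradient evaluations are needed to train a model with shared weights and one personalized head for each of $I$ clients. Let the client losses be $L$-smooth, let $\Delta$ bound the initial suboptimality, and put $K=L\Delta/\varepsilon^2$. To make both the shared weights and the heads $\varepsilon$-stationary, existing guarantees require order $IK$ evaluations. We show that when the loss is convex in the head, as it is for a linear softmax layer on an arbitrary network, the complexity is $\Theta(I^{3/4}K+I\sqrt K)$. For $\sigma$-weakly convex heads it increases by $\Theta(IK\sqrt{\sigma/L})$, which covers all smooth losses. With convex heads and $K\ge\sqrt I\log I$, our algorithm makes only $O(\sqrt I K)$ passes through the shared network, which is also optimal. The algorithm defines each head by proximal steps along a binary tree, so a client can catch up after a long absence without repeating the updates it missed. The lower bounds hold for all randomized algorithms.

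## 1 Introduction

In Federated Learning (FL), clients train a model together while their data stay on their devices. When their tasks differ, a common design is to share a backbone with weights $\theta$ and give client $i$ its own head $W_i$. Passing data through the backbone is expensive. Updating the head on stored features is cheap.

The PFLEGO algorithm of Nikoloutsopoulos, Koutsopoulos and Titsias [1] exploits this difference. Each of $r$ sampled clients takes $\tau$ head steps and returns one backbone gradient. The main result of [1] (Proposition 2 and its corollary) assumes bounded gradients and bounds the average of $\mathbb E\|\nabla_\theta\mathcal L\|^2$ over $T$ rounds by $O(\sqrt{I/(rT)})$. It gives no rate for the heads and shows no benefit from $\tau>1$.

Later analyses [4, 5] include the head gradients but discount them by the participation rate $r/I$. The obstacle is that a head becomes stale while its client is absent. Removing the discount from those bounds costs order $IK$ backbone passes, as many as full gradient descent.

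We show that this cost is avoidable for the model of [1], whose loss is convex in the head. Our contributions are the following.

- We give an algorithm with rate $O\big((1+\sqrt I/r)L\Delta/T\big)$ for the shared and the undiscounted head gradients together. It needs no bound on gradients or on heterogeneity.
- For $K\ge\sqrt I\log I$, it reduces the gradient evaluations from $IK$ to $I^{3/4}K$ and the backbone passes from $IK$ to $\sqrt IK$.
- We prove a matching lower bound on gradient evaluations for every degree of non-convexity of the heads.
- We identify the right number of local steps. In the same regime, a method with the optimal number of passes needs order $I^{1/4}$ head steps per pass, and that many suffice.

Section 2 reviews earlier work. Section 3 presents the algorithm and its guarantees, Section 4 the lower bounds, and Section 5 concludes. The longer proofs are in the appendices.

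## 2 Related Work

**Personalized FL with a shared representation.** FedPer [2], FedRep [3] and PFLEGO [1] train a common backbone with private heads. Pillutla et al. [4] analyze simultaneous and alternating updates for non-convex losses. Chen et al. [5] sharpen these rates and remove the heterogeneity assumption with Scaffold-P. These are the closest results to ours. Their bounds weight the heads by $r/I$ and decay no faster than $L\Delta/T$. Hanzely et al. [6] obtain optimal methods for jointly strongly convex problems, and Mishchenko et al. [7] prove a benefit from head steps under cocoercivity and interpolation. We allow arbitrary smooth non-convexity in $\theta$. We know of no earlier bound sublinear in $I$ in this setting.

**Variance reduction.** SPIDER [8] and PAGE [9] use $O(I+\sqrt IK)$ gradients when all weights are shared. If the heads are appended to the variable and scaled to be measured without discount, the mean-squared smoothness constant becomes $\sqrt IL$, and the bound returns to $IK$.

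We borrow several ideas: nested reference points [10], their arrangement in a binary tree [11], virtual heads for absent clients [4], deferred updates of unsampled blocks [12], and accelerated proximal steps for almost convex functions [13]. The new ingredient is to define the heads themselves on the tree, with a potential that lets one long proximal step replace many short ones.

**Lower bounds.** Peng, Tang and Jia [14] prove $\Omega(I+\sqrt IK)$ for individually smooth sums without heads. This already gives our bound on passes, which we recover from a different instance. Our terms $I\sqrt K$ and $IK\sqrt{\sigma/L}$ correspond to $I$ copies of known convex and almost convex bounds [15, 16]. The term $I^{3/4}K$ is new. The same exponent occurs in [16] for a different class, sums whose average is convex or almost convex. Our construction uses chains and gates in the manner of [15], and flat regions with random hiding in the manner of [17].

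## 3 Proposed Framework

### 3.1 Personalized FL Setting

Write $\psi=(\theta,W_1,\dots,W_I)$. As in [1], the objective is
$$\mathcal L(\psi)=\sum_{i=1}^I\alpha_i\ell_i(W_i,\theta),\qquad \alpha_i>0,\quad\sum_i\alpha_i=1 .$$
We make three assumptions.

- **(A1)** Each $\nabla\ell_i$ is $L$-Lipschitz in $(W_i,\theta)$.
- **(A2)** Each $\ell_i(\cdot,\theta)+\frac\sigma2\|\cdot\|^2$ is convex, where $0\le\sigma\le L$.
- **(A3)** $\mathcal L(\psi_0)-\inf\mathcal L\le\Delta$.

Up to a constant, (A1) is the smoothness assumption of [4, 5]. It is stronger than the blockwise smoothness used in [1], whose gradient bound we drop. Assumption (A2) always holds with $\sigma=L$. For the linear softmax heads of [1] it holds with $\sigma=0$.

We seek an output with $\mathbb E\,\mathcal G\le\varepsilon^2$, where
$$\mathcal G(\psi)=\|\nabla_\theta\mathcal L(\psi)\|^2+\sum_i\alpha_i\|\nabla_{W_i}\ell_i(W_i,\theta)\|^2 .$$
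This dominates both $\|\nabla_\theta\mathcal L\|^2$ and $\|\nabla_\psi\mathcal L\|^2$. Throughout, $K=L\Delta/\varepsilon^2\ge1$.

**Costs.** We count three resources.

- $Q$ is the number of *queries*. A query returns the value and gradient of one $\ell_i$ at one point.
- $B$ is the number of *backbone passes*. In a pass, a client loads one value of $\theta$ and makes any number of queries at it. Our algorithm uses $\nabla_\theta\ell_i$ at most once per pass, as PFLEGO does.
- $T$ is the number of *rounds*. In a round, at most $r\le I$ clients receive a message, work separately, and reply. A message may contain several vectors.

### 3.2 The Proposed Algorithm

Fix an epoch length $m=2^J$ such that $m=1$ or $2\sigma m\le L$. Iteration $t\ge1$ has a *level* and a *parent*:
$$j(t)=\max\{j\le J:2^j\text{ divides }t\},\qquad p(t)=t-2^{j(t)} .$$
Let $A(t)=\emptyset$ if $m$ divides $t$, and $A(t)=\{t\}\cup A(p(t))$ otherwise. The elements of $A(t)$ have distinct levels, so $|A(t)|\le J-j(t)$.

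For $0\le j\le J$, set
$$\gamma_j=2^{-j}+(3/4)^{J-j},\qquad \kappa_j=\frac{L\gamma_j}{2^j},\qquad \lambda_j=\frac L{2^j}\sum_{l=j}^J\gamma_l,$$
$$\tau_j=\Big\lceil24\sqrt{L/\kappa_j}\Big\rceil,\qquad b_j=\big\lceil4^j(4/3)^{J-j}\big\rceil .$$
Since $\sum_j\gamma_j\le6$ and $\lambda_j\ge\lambda_J=\kappa_J=L(1+1/m)/m$, we have
$$\max\{L4^{-j},\,(3/2)^{J-j}L/m\}\le\kappa_j\le\lambda_j\le6L2^{-j},\qquad\lambda_j\ge2\sigma. \tag{1}$$

#### 3.2.1 Client Participation Process

When $m$ divides $t$, the server sweeps through all clients, $r$ per round. At any other iteration it draws a multiset $\mathcal I_t$ of $b_{j(t)}$ independent clients with probabilities $\alpha_i$, and contacts them $r$ per round.

For equal weights, the algorithm can also run with a fresh uniform $r$-subset in each round, as in [1]. To obtain $r$ independent uniform clients, draw $r$ independent uniform labels from $\{1,\dots,I\}$ and map the distinct labels into the subset by a random injection. A sweep then takes $O((I/r)\log 2I)$ expected rounds. Thus $Q$ and $B$ are unchanged, and the expected number of rounds grows by at most a logarithmic factor.

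#### 3.2.2 Client and Server Updates

**Client side.** For every $i$ and every $t\ge1$, with $j=j(t)$, define $W_{i,t}$ as the result of $\tau_j$ accelerated gradient steps on
$$P_{i,t}(W)=\ell_i(W,\theta_t)+\frac{\lambda_j}2\|W-W_{i,p(t)}\|^2, \tag{2}$$
started at $W_{i,p(t)}$ with step size $1/(7L)$. We use the method of [18, Theorem 4.4]. On a convex $\beta$-smooth function, with step size $1/\beta$, its error after $\tau$ steps is at most $2\beta R^2/(\tau+1)^2$, where $R$ is the initial distance to a minimizer.

Most of these heads are never computed. A client stores only its head from the latest sweep. When it needs $W_{i,t}$, it performs (2) for the indices in $A(t)$ in increasing order. The result depends on $\theta_0,\dots,\theta_t$, but not on when the client was contacted.

**Server side.** Write $g_{i,t}=\nabla_\theta\ell_i(W_{i,t},\theta_t)$. The server tracks $\sum_i\alpha_ig_{i,t}$ along the same tree.

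> **Algorithm 1.** Input: $\psi_0$, epoch length $m$, horizon $N$, and $\rho=1/(4L)$.
>
> Draw $\hat t$ uniformly from $\{1,\dots,N\}$. For $t=0,\dots,\hat t-1$:
>
> 1. If $m$ divides $t$, every client computes and stores $W_{i,t}$ and returns $g_{i,t}$. Set $g_t=\sum_i\alpha_ig_{i,t}$.
> 2. Otherwise, send $\theta_u$ for $u\in A(t)\cup\{p(t)\}$ to the clients in $\mathcal I_t$, and set
> $$g_t=g_{p(t)}+\frac1{b_{j(t)}}\sum_{i\in\mathcal I_t}\big(g_{i,t}-g_{i,p(t)}\big).$$
> 3. Set $\theta_{t+1}=\theta_t-\rho g_t$.
>
> In a final sweep, every client computes $W_{i,\hat t}$. Output $\psi_{\hat t}=(\theta_{\hat t},W_{1,\hat t},\dots,W_{I,\hat t})$.

### 3.3 Descent along the Tree

The head $W_{i,t}$ is computed from $W_{i,p(t)}$ and may have a larger loss than $W_{i,t-1}$. The following potential accounts for this:
$$D_t=\sum_i\alpha_i\|W_{i,t}-W_{i,p(t)}\|^2,\qquad \Phi_t=\mathcal L(\psi_t)+\frac12\sum_{u\in A(t)}(\lambda_{j(u)}-\kappa_{j(u)})D_u .$$
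Let $\psi_t^-=(\theta_t,W_{1,t-1},\dots,W_{I,t-1})$.

**Proposition 1.** *Assume (A1) and (A2). For every sequence $(\theta_t)$ and every $t\ge1$, with $j=j(t)$,*
$$\sum_i\alpha_i\|\nabla_{W_i}\ell_i(W_{i,t},\theta_t)\|^2\le76L\kappa_jD_t, \tag{3}$$
$$\Phi_t+\tfrac38\kappa_jD_t\le\Phi_{t-1}+\mathcal L(\psi_t^-)-\mathcal L(\psi_{t-1}). \tag{4}$$

*Proof.* By (1), $P=P_{i,t}$ is $7L$-smooth and $(\lambda_j/2)$-strongly convex. Let $W^*$ be its minimizer, $R=\|W_{i,p(t)}-W^*\|$ and $\delta=\|W_{i,t}-W_{i,p(t)}\|$. Then
$$\frac{\lambda_j}4\|W_{i,t}-W^*\|^2\le P(W_{i,t})-P(W^*)\le\frac{14LR^2}{\tau_j^2}\le\frac{\kappa_jR^2}{36}.$$
Hence $\|W_{i,t}-W^*\|\le R/3$, so $R\le3\delta/2$ and
$$P(W_{i,t})-P(W^*)\le\kappa_j\delta^2/8. \tag{5}$$
Smoothness gives $\|\nabla P(W_{i,t})\|^2\le14L\kappa_j\delta^2/8$, and (1) gives $\lambda_j^2\le36L\kappa_j$. Therefore
$$\|\nabla_{W_i}\ell_i(W_{i,t},\theta_t)\|^2\le2\|\nabla P(W_{i,t})\|^2+2\lambda_j^2\delta^2\le76L\kappa_j\delta^2 .$$
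This proves (3).

Next, use $P(W^*)\le P(W_{i,t-1})$ in (5) and average over clients:
$$\mathcal L(\psi_t)+\frac{\lambda_j-\kappa_j}2D_t+\frac38\kappa_jD_t\le\mathcal L(\psi_t^-)+\frac{\lambda_j}2\sum_i\alpha_i\|W_{i,t-1}-W_{i,p(t)}\|^2. \tag{6}$$
For $0\le l<j$, the index $t-2^l$ has level $l$ and parent $t-2^{l+1}$. These indices form the path from $t-1$ to $p(t)$, and
$$A(t-1)=A(p(t))\cup\{t-2^l:0\le l<j\}.$$
By Cauchy–Schwarz and $\sum_{l<j}2^l\le2^j$, the last term of (6) is at most
$$\frac12\sum_{l<j}2^{j-l}\lambda_jD_{t-2^l}\le\frac12\sum_{l<j}(\lambda_l-\kappa_l)D_{t-2^l}.$$
Here we used $2^l(\lambda_l-\kappa_l)=L\sum_{h>l}\gamma_h\ge2^j\lambda_j$. Adding the terms of the potential indexed by $A(p(t))$ to both sides of (6) gives (4). The case $j=J$ is included because $\lambda_J=\kappa_J$. ∎

### 3.4 Convergence Rate

**Proposition 2.** *Under (A1)–(A3), the output of Algorithm 1 satisfies*
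$$\mathbb E\,\mathcal G(\psi_{\hat t})\le\frac{304\,L\Delta}N .$$

The proof is in Appendix A. Per iteration, the algorithm is thus within a constant factor of the guarantee for full gradient descent.

### 3.5 Computational Complexity

**Corollary 3.** *Let $N=\lceil304K\rceil$, and let $m$ be the largest power of two not exceeding $\max\{1,\min\{\sqrt I,K,L/(2\sigma)\}\}$. Then $\mathbb E\,\mathcal G(\psi_{\hat t})\le\varepsilon^2$, and on every run*
$$Q=O\Big(I\sqrt K+I^{3/4}K+IK\sqrt{\sigma/L}\Big),$$
$$B=O\Big(I\log(2m)+\sqrt IK+IK\sigma/L\Big),\qquad T=O\Big(K+\frac{I+\sqrt IK+IK\sigma/L}r\Big).$$

*Proof.* For $1\le h\le J$, an epoch contains $2^{h-1}$ iterations of level $J-h$. Each contacts at most $2m^23^{-h}$ clients, and each of these makes at most $h+1$ passes. Since $m^2\le I$, an epoch including its sweep uses at most

- $I+m^2\sum_{h\ge1}(2/3)^h\le3I$ client contacts,
- $I+m^2\sum_{h\ge1}(h+1)(2/3)^h\le9I$ passes,
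- $m+3I/r$ rounds.

A contact solves (2) at most once per level, so by (1) it uses at most $2+\sum_j\tau_j=O(\sqrt m)$ queries. There are $O(K/m)$ epochs. The final sweep adds $\lceil I/r\rceil$ rounds, $O(I\log 2m)$ passes and $O(I\sqrt m)$ queries. Thus
$$Q=O(IK/\sqrt m),\qquad B=O(IK/m+I\log2m),\qquad T=O(K+IK/(mr)).$$
Finally, $1/m=O(1/K+1/\sqrt I+\sigma/L)$. ∎

For convex heads and a budget of $T\ge CI/r$ rounds, with $C$ an absolute constant, this yields
$$\mathbb E\,\mathcal G=O\left(\Big(1+\frac{\sqrt I}r\Big)\frac{L\Delta}T\right),$$
in place of the $O(\sqrt{I/(rT)})$ bound of [1] on the shared gradient alone. At most $2B$ vectors are transmitted, and heads never leave their clients.

## 4 Lower Bounds

We now allow any randomized algorithm. It may choose clients and query points adaptively, take local steps on $\theta$, and transmit anything, including heads.

**Proposition 4.** *There are absolute constants $c,I_0,K_0>0$ with the following property. Let $I\ge I_0$, $K\ge K_0$, $0\le\sigma\le L$ and $\alpha_i=1/I$. Suppose that on every instance of (A1)–(A3), in every dimension, an algorithm attains $\mathbb E\,\mathcal G\le\varepsilon^2$ within $Q<\infty$ queries, $B$ passes and $T$ rounds. Then*
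$$Q\ge c\Big(I\sqrt K+I^{3/4}K+IK\sqrt{\sigma/L}\Big),\qquad \min\{B,\,rT\}\ge c\big(I+\sqrt IK\big).$$

The proof is in Appendix B. For $K\ge\sqrt I$, the main instance has order $K/\sqrt I$ stages. In each stage, a client must traverse a convex chain of length about $I^{1/4}$ in its head to discover one shared coordinate. The next stage opens only after a quarter of the clients have done so.

The bound on $Q$ in Corollary 3 is therefore optimal for every $\sigma$. For $\sigma\le L/\sqrt I$, the same run is also optimal in $B$ when $K\ge\sqrt I\log I$, and in $T$ when $r\le\sqrt I$. Moreover, any method with $B=O(\sqrt IK)$ must have $Q/B=\Omega(I^{1/4})$. Multiple head steps per pass are thus necessary for minimizing backbone work.

## 5 Conclusions

Convexity of the heads lowers the dependence of the gradient complexity on the number of clients from $I$ to exactly $I^{3/4}$, even when the backbone is non-convex. It also lowers the number of backbone passes to that of a model with no personalization, apart from a logarithm in the final sweep.

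Several questions remain. We do not know whether that logarithm is necessary, and we do not claim that $B$ or $T$ is optimal for $\sigma\gg L/\sqrt I$. The lower bounds concern the class (A1)–(A3) in high dimension, so particular networks may be easier. As in [1], local gradients are exact. Mini-batch gradients and an empirical evaluation are left for future work.

## Appendix A. Proof of Proposition 2

For the analysis, let the iteration continue past $\hat t$. Put $e_t=g_t-\nabla_\theta\mathcal L(\psi_t)$.

**Estimation error.** We have $e_t=0$ when $m$ divides $t$. Hence $e_t=\sum_{u\in A(t)}\xi_u$, where $\xi_u=e_u-e_{p(u)}$.

The points $\psi_u$ and $\psi_{p(u)}$, including all uncomputed heads, are determined before $\mathcal I_u$ is drawn. So the $\xi_u$ are martingale differences, and (A1) gives
$$\mathbb E\|\xi_u\|^2\le\frac{L^2}{b_j}\mathbb E\big[D_u+\|\theta_u-\theta_{p(u)}\|^2\big]\le\frac{L^2}{b_j}\mathbb E\Big[D_u+2^j\rho^2\sum_{t=p(u)}^{u-1}\|g_t\|^2\Big],\qquad j=j(u).$$
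An index $u$ of level $j<J$ lies in $A(t)$ exactly when $u\le t<u+2^j$. For a fixed level, the intervals $[p(u),u)$ are disjoint. Also,
$$\frac{2^jL^2}{b_j}\le L\kappa_j,\qquad\sum_{j<J}\frac{4^jL^2\rho^2}{b_j}\le\frac1{16}\sum_{h\ge1}(3/4)^h=\frac3{16}.$$
Orthogonality of the $\xi_u$ now yields
$$\sum_{t=0}^N\mathbb E\|e_t\|^2\le L\sum_{t=1}^N\kappa_{j(t)}\mathbb ED_t+\frac3{16}\sum_{t=0}^N\mathbb E\|g_t\|^2. \tag{7}$$

**Descent.** Smoothness in $\theta$, the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ and $\rho=1/(4L)$ give
$$\mathcal L(\psi_{t+1}^-)-\mathcal L(\psi_t)\le\frac1{8L}\Big(\|e_t\|^2-\|\nabla_\theta\mathcal L(\psi_t)\|^2-\frac34\|g_t\|^2\Big).$$
Insert this into (4) and sum over the first $N+1$ steps. We have $\Phi_0=\mathcal L(\psi_0)$ and $\Phi_{N+1}\ge\inf\mathcal L$. After applying (7) and dropping nonnegative terms, we obtain
$$\frac1{8L}\sum_{t=1}^N\mathbb E\|\nabla_\theta\mathcal L(\psi_t)\|^2+\frac14\sum_{t=1}^N\kappa_{j(t)}\mathbb ED_t\le\Delta .$$
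By (3), $\sum_{t=1}^N\mathbb E\,\mathcal G(\psi_t)$ is at most $304L$ times the left side. Since $\hat t$ is uniform and independent of the sampling, the claim follows. ∎

## Appendix B. Proof of Proposition 4

Constants in $O(\cdot)$ are absolute, and $I$ is larger than a suitable constant. All functions below have Lipschitz gradients, and Hessian bounds are meant almost everywhere.

### B.1 Two instances

Fix an even $C^\infty$ function $\chi$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Define
$$\varphi(u)=u\chi(u),\qquad\zeta(u)=1-\chi(\max\{u,0\}),\qquad\omega''=2|\varphi''|,\quad\omega(0)=\omega'(0)=0 .$$
Then $|\varphi(u)|\le\min\{|u|,2\}$. The function $\zeta$ is nondecreasing, equals $0$ for $u\le1$ and equals $1$ for $u\ge2$. The function $\omega$ is convex, nonnegative and Lipschitz, and vanishes on $[-1,1]$.

For $M\ge16$, define the coupling
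$$C(y,z)=\omega(y)+\varphi(y)\varphi(z)+M^2\big[\omega(y/M)-\varphi(y/M)\varphi(z/M)\big].$$
The following properties are immediate from the definition.

- **(C1)** $C$ is Lipschitz, is convex in $y$, and has Hessian of norm $O(1)$.
- **(C2)** $C=0$ on $[-1,1]^2$, and $C\ge-4-2M|z|$ everywhere.
- **(C3)** $|\partial_zC|=O(M)$ everywhere, and $\partial_zC=-y$ when $2\le y\le M$ and $|z|\le M$.
- **(C4)** $|\partial_yC-M\omega'(y/M)|\le c_1$ when $|z|\le3$, where $c_1$ depends only on $\chi$.

Put $c_2=c_1+3$ and $\Lambda=16+48c_2$. Take integers $k,S\ge1$ with
$$M:=\Lambda k^2\le\sqrt I,\qquad\text{and set } H=\frac M{2\sqrt k}.$$
Let $q$ and $v$ be the even convex functions that vanish at $0$ and satisfy, for $u\ge0$,
$$q'(u)=\min\{(u-1)_+,H\},\qquad v'(u)=\min\{(u-2)_+,1\}.$$

Each client has its own head coordinates $x_{s,j}$, for $s\le S$ and $j\le2k$. We suppress the client index on $x$. The shared coordinates are $z_{s,l}$, for $s\le S$ and $l\le I$. Let $Y_s=k^{-1/2}\sum_{j>k}x_{s,j}$ and $\Gamma_1=1$, and define
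$$f_i(x,z)=\sum_{s=1}^S\Big[\frac{q(x_{s,1}-H\Gamma_s)-H^2\Gamma_s}k+\sum_{j=1}^{2k-1}q(x_{s,j+1}-x_{s,j})+E_{s,i}\Big]. \tag{8}$$
The *shared instance* uses
$$\Gamma_{s+1}=\zeta\Big(\frac4I\sum_l\zeta(z_{s,l})\Big),\qquad E_{s,i}=C(Y_s,z_{s,i})+\sum_lv(z_{s,l}).$$
The *private instance* uses $\Gamma_{s+1}=\zeta(8Y_s/M)$ and $E_{s,i}=0$.

We call $\Gamma_s$ the *gate* of stage $s$. Since $|q'|\le H$, the derivative of the first term in (8) with respect to its gate lies in $[-2H^2/k,0]$.

**Lemma B.1.** *Each $f_i$ is Lipschitz and $O(1)$-smooth, $f_i(0)\le0$, and the average of the $f_i$ is at least $-O(SM)$. In $x$, the shared instance is convex and the private instance is $O(k^{-2})$-weakly convex.*

*Proof.* Every term is Lipschitz, and $f_i(0)=(q(H)-H^2)/k\le0$.

In both instances $\|\nabla\Gamma_s\|^2$ and $\|\nabla^2\Gamma_s\|$ are $O(M^{-2})$, where for the shared instance we use $1/I\le M^{-2}$. Also $H^2/k=\Lambda M/4$. So the Hessian of the first term in (8) is a positive semidefinite matrix of norm $O(1)$ plus a multiple of $\nabla^2\Gamma_s$ of norm $O(1/M)$. For different $s$, these terms involve disjoint coordinates.

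The remaining terms are convex in $x$, and their total Hessian has norm $O(1)$. This proves smoothness and weak convexity. Shared gates do not depend on $x$, which gives convexity in that case.

The first term of each stage is at least $-\Lambda M/4$, and the chain terms are nonnegative. By (C2), $|u|\le v(u)+3$ and $2M\le I$, the average of $E_{s,i}$ over clients is at least $-4-6M$. ∎

### B.2 Stationary points complete every stage

**Lemma B.2.** *Consider the losses $f_i+\frac1{2I}\|(x,z)\|^2$. In the shared instance, assume $S=1$ or $M\ge\sqrt I/4$. If $\mathcal G\le2^{-12}$ at a point, then at least $3I/4$ clients have $Y_s\ge M/4$ for all $s$.*

*Proof.* Call a client *good* if its head gradient has norm at most $1$. At least $3I/4$ clients are good.

*Step 1: in the shared instance, all $|z_{s,l}|<3$.* If $|z_{s,l}|\ge3$, the gates have zero derivative in this coordinate. The terms $v'(z_{s,l})$ and $z_{s,l}/I$ have the same sign, and $|v'(z_{s,l})|=1$. The coupling contributes $O(M/I)$ to the derivative of the average loss. That derivative therefore has magnitude at least $1/2$, a contradiction.

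*Step 2: a good client with $\Gamma_s=1$ has $|Y_s-M/2|\le M/4$.* Put
$$\delta_j=x_{s,j}-H,\qquad V=|\delta_1|+\sum_{j<2k}|\delta_{j+1}-\delta_j| .$$
Then $|\delta_j|\le V$ for all $j$, and $|Y_s-M/2|\le\sqrt kV$.

Let $F$ be the derivative with respect to $Y_s$ of the terms written through $Y_s$. We claim that $F\cdot(Y_s-M/2)\ge-c_1\sqrt kV$. In the shared instance, this follows from Step 1, (C4) and $\omega'(Y_s/M)(Y_s-M/2)\ge0$. In the private instance, it holds because $F\le0$, with $F=0$ when $Y_s\ge M/4$.

The quadratic term satisfies
$$\frac1I\sum_jx_{s,j}\delta_j\ge-\frac{2kHV}I\ge-\sqrt kV .$$
The inner product of $\delta$ with the gradient in $x_s$ is at most $\|\delta\|\le\sqrt{2k}\,V$. Together these give
$$\frac{\delta_1q'(\delta_1)}k+\sum_{j<2k}(\delta_{j+1}-\delta_j)\,q'(\delta_{j+1}-\delta_j)\le c_2\sqrt kV. \tag{9}$$

For $0\le a\le H$ we have $uq'(u)\ge a(|u|-1-a)$. Use $a=2c_2k^{3/2}$ in the first term of (9), and $a=2c_2\sqrt k$ in the others. The left side is then at least
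$$2c_2\sqrt k\,\big(V-(2+6c_2)k^{3/2}\big).$$
Hence $V\le(4+12c_2)k^{3/2}=H/2$, which proves Step 2.

*Step 3: induction on $s$.* Suppose $s<S$ and $\Gamma_s=1$ for all good clients. In the private instance, Step 2 directly gives $\Gamma_{s+1}=1$ for them.

In the shared instance, consider a good client $i$ with $z_{s,i}<2$. The gates and $v$ contribute nonpositively to the derivative of the average loss in $z_{s,i}$. By (C3) and Steps 1 and 2, this derivative is at most
$$-\frac M{4I}+\frac2I\le-\frac M{8I}.$$
More than $I/4$ such clients would force $\mathcal G>M^2/(256I)\ge2^{-12}$. So at least $I/2$ clients have $z_{s,i}\ge2$, and $\Gamma_{s+1}=1$. ∎

### B.3 Hiding the coordinates

Let $W_i,\theta\in\mathbb R^d$. Choose independent uniformly random injections that assign each client's coordinates $x$ to positions in $W_i$, and the coordinates $z$ to positions in $\theta$. With $w=(W_i,\theta)$, define
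$$\ell_i(w)=\chi(\|w\|/R)\,f_i(x,z)+\frac{\|w\|^2}{2I},\qquad\psi_0=0. \tag{10}$$

**Lemma B.3.** *For $R$ sufficiently large, independently of $d$, the losses (10) have the smoothness and convexity properties of Lemma B.1, and initial gap $O(SM)$. If $\mathcal G(\psi)\le2^{-12}$, then $\|(W_i,\theta)\|<R$ for every $i$, and Lemma B.2 applies to the assigned coordinates.*

*Proof.* Let $G$ bound $|f_i(0)|$ and the Lipschitz constants of the $f_i$. It does not depend on $R$ or $d$. For $R\ge1$, the first term of (10) has gradient of norm $O(G)$. Its Hessian differs from $\chi(\|w\|/R)\nabla^2f_i$ by $O(G/R)$. For large $R$, this difference is at most $1/I$ and is absorbed by the quadratic term. This proves the smoothness and convexity claims.

If every $\|(W_i,\theta)\|\le R$, Lemma B.1 gives $\mathcal L\ge-O(SM)$. Otherwise, use
$$\ell_i(w)\ge\frac{\|w\|^2}{2I}-G(1+\|w\|).$$
The right side is bounded below independently of $R$ and tends to infinity with $\|w\|$. So $\mathcal L\ge0$ in this case, once $R$ is large. Since $\mathcal L(0)\le0$, the gap bound follows.

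Finally, $\mathcal G\le1$ implies $\|\theta\|/I\le O(G)+1$ and $\|W_i\|/I\le O(G)+\sqrt I$. For large $R$, the point thus lies strictly inside the region where the cutoff equals $1$. Restricting the gradients to the assigned coordinates can only decrease $\mathcal G$. ∎

List the algorithm's queries in sequence, client by client within each round. We track its progress by counters $n_{s,i}\in\{0,\dots,k+1\}$, initially zero.

- When $n_{s,i}$ reaches $j\le k$, the position of client $i$'s coordinate $x_{s,j}$ is *revealed*.
- When it reaches $k+1$, the positions of its $x_{s,k+1},\dots,x_{s,2k}$ and of $z_{s,i}$ are revealed.

Define a simulated oracle as follows. A query with $\|w\|\ge2R$ is answered by the quadratic term of (10). For any other query to client $i$:

1. Evaluate the gates with all unrevealed coordinates set to zero.
2. For each $s$ with $n_{s,i}\le k$, increase $n_{s,i}$ by one if $n_{s,i}\ge1$ or $\Gamma_s>0$.
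3. Answer according to (10), with the arguments of $f_i$ that are still unrevealed frozen at zero.

Call a query *clean* if $\|w\|\ge2R$, or if all its assigned coordinates that were unrevealed beforehand have magnitude below $1/(2k)$. Apply the same definition to the $I$ output pairs $(W_i,\theta)$, without changing the counters.

**Lemma B.4.** *For $d$ sufficiently large, with probability at least $3/4$, all queries and output pairs are clean, and the simulated and true runs coincide.*

*Proof.* Consider a clean query with $\|w\|<2R$. We check that freezing does not change $f_i$ in a neighborhood of it.

- Unrevealed coordinates enter the gates, $v$ and $C$ only through regions where $\zeta$, $v$ and $C$ vanish. Here we use (C2), and $|Y_s|<1$ when $n_{s,i}\le k$.
- If $x_{s,1}$ remains unrevealed, then $\Gamma_s=0$, and $q(x_{s,1}-H\Gamma_s)$ vanishes nearby, with or without freezing.
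- If $x_{s,j+1}$ remains unrevealed, then $x_{s,j}$ was also unrevealed before the query. So $q(x_{s,j+1}-x_{s,j})$ vanishes nearby, with or without freezing.

The two oracles therefore agree until the first query that is not clean.

In the simulation, the history is determined by the algorithm's random seed and the revealed positions. Conditionally on these, each unrevealed position is uniform over the unused positions of its block. A vector of norm below $2R$ has at most $(4kR)^2$ entries of magnitude at least $1/(2k)$. With $n=S(2k+I)$, a union bound shows that the failure probability is at most
$$(Q+I)\,\frac{n(4kR)^2}{d-n}.$$
This is below $1/4$ for large $d$. ∎

### B.4 Counting

Fix a clean run whose output has $\mathcal G\le2^{-12}$. By Lemmas B.2 and B.3, at least $3I/4$ clients have $Y_s\ge M/4>1$ for every $s$. Because the output is clean, these clients end with $n_{s,i}=k+1$ for every $s$.

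**Private instance.** The counter $n_{s+1,i}$ can leave zero only at a query after $n_{s,i}$ has reached $k+1$. Hence
$$Q\ge\tfrac34\,ISk. \tag{11}$$

**Shared instance.** Let $t_0=0$, and let $t_s$ be the first query after which more than $I/4$ clients have $n_{s,i}=k+1$. For $s\ge2$, every query of norm below $2R$ up to and including $t_{s-1}$ has $\Gamma_s=0$, since at most $I/4$ of the $z_{s-1,l}$ exceed $1$. So all counters of stage $s$ are still zero after query $t_{s-1}$. In the window $(t_{s-1},t_s]$, more than $I/4$ clients therefore receive at least $k+1$ queries each.

Each of these clients starts its counter at a query with $\Gamma_s>0$. The gate depends only on $\theta$, so this value of $\theta$ differs from those at which the client started counters in earlier windows. It thus requires a separate pass. Also, all but at most one of these clients begin a round's work inside the window. Summing over the windows gives
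$$Q\ge ISk/4,\qquad B\ge IS/4,\qquad rT\ge S(I/4-1). \tag{12}$$

### B.5 Scaling and choice of parameters

Let $c_L\ge1$ be an absolute bound on the smoothness of (10). Replace $\ell_i(w)$ by
$$\frac{\eta^2L}{c_L}\,\ell_i(w/\eta),\qquad\eta=\frac{64\sqrt2\,c_L\varepsilon}L .$$
The new losses are $L$-smooth, and $\mathcal G\le2\varepsilon^2$ for them means $\mathcal G\le2^{-12}$ before scaling. Their gap is $O(SM\varepsilon^2/L)$, so (A3) holds whenever $SM\le c_3K$, for an absolute constant $c_3>0$. The heads are convex in the shared instance. In the private instance they are $(c_4L/k^2)$-weakly convex, for an absolute constant $c_4\ge1$.

By Markov's inequality, the output has $\mathcal G\le2\varepsilon^2$ with probability at least $1/2$. By Lemma B.4, some run is both successful and clean, so (11) or (12) applies.

Let $U=\min\{\sqrt I,c_3K\}$, and choose $I_0$ and $K_0$ large enough that $U\ge\Lambda$.

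For the shared instance, take $k=\lfloor\sqrt{U/\Lambda}\rfloor$ and $S=\lfloor c_3K/U\rfloor$. Then $U/4\le M\le U$ and $SM\le c_3K$. Either $S=1$ or $U=\sqrt I$, so the hypothesis of Lemma B.2 holds. By (12),
$$Q=\Omega(IK/\sqrt U)=\Omega\big(I^{3/4}K+I\sqrt K\big),\qquad\min\{B,rT\}=\Omega(IK/U)=\Omega\big(\sqrt IK+I\big).$$

It remains to obtain the term involving $\sigma>0$. Take $k=\lceil\sqrt{c_4L/\sigma}\rceil$ and $M=\Lambda k^2$. If $M\le U$, use the private instance with $S=\lfloor c_3K/M\rfloor$. Then (11) gives
$$Q=\Omega(IK/k)=\Omega\big(IK\sqrt{\sigma/L}\big).$$
If $M>U$, then $\sigma/L=O(1/U)$, and the shared instance already gives this bound. The maximum of the two bounds on $Q$ is at least half their sum, which completes the proof. ∎
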